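# On the Capacity Loss with Side Information Split Between Transmitter and Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian channel with white interference $S\sim\mathcal N(0,Q)$ is studied when the transmitter and receiver hold conditionally independent observations of $S$ that need not be Gaussian. For Gaussian observations, capacity is known to depend only on their total precision, wherever they are made. We determine the effect of location exactly in two high-precision limits, with the input, interference and channel noise powers fixed.

First, let the receiver have a Gaussian observation whose noise tends to zero. An extra observation with a smooth likelihood and bounded Fisher information is then worth its mean Fisher information at the receiver. At the transmitter it is worth $Q^{-2}\sum_{j\ge1}\mathbb E[S_0S_j]$, where $(S_j)$ is the Gibbs sampler of the interference and that observation. The two values agree only for natural exponential families, and their ratio can be arbitrarily small.

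Second, let there be a growing number of observations with i.i.d. smooth, strongly log-concave, non-Gaussian noises. Splitting them in any fixed proportion is worse than giving all of them to either terminal. The loss equals the precision of an explicit number of observations, which involves Efron's statistical curvature and does not depend on the proportion.

## I. INTRODUCTION

A receiver observes
$$Y=X+S+Z_0, \tag{1}$$
where the input $X$ has power $P$, and the interference $S\sim\mathcal N(0,Q)$ and noise $Z_0\sim\mathcal N(0,N_0)$ are white and independent. Each terminal has some noisy observations of $S$. Write the capacity as $\frac12\log\bigl(1+\frac{P}{\mu Q+N_0}\bigr)$, and call $\Pi=1/(\mu Q)$ the *effective precision*. For observations with independent Gaussian noises of variances $N_l$, Peng and Rajan [1] proved that
$$\Pi=\frac1Q+\sum_l\frac1{N_l}. \tag{2}$$
They concluded that an extra observation is equally useful at the two terminals. We ask what replaces $1/N_l$ for other kinds of observation, and what is lost by keeping an observation apart from the others.

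Our first answer concerns one extra observation $M$, with a smooth likelihood and bounded Fisher information. The receiver already has a Gaussian observation whose noise tends to zero. At the receiver, $M$ adds its mean Fisher information to $\Pi$. At the transmitter, it adds
$$\Lambda=\frac1{Q^2}\sum_{j\ge1}\mathbb E[S_0S_j]. \tag{3}$$
Here $S_0\sim\mathcal N(0,Q)$, and $S_{j+1}$ is produced by drawing an observation of $S_j$ and then sampling the interference from its posterior. For a Gaussian observation the series is geometric and sums to the term in (2).

Our second answer concerns $k\to\infty$ observations with i.i.d. smooth, strongly log-concave additive noises. Placing all of them at the transmitter or all at the receiver gives the same $\Pi$ up to $o(1)$. Splitting them in a fixed proportion costs the precision of $d$ observations. The constant $d$ depends only on the noise density and vanishes only for Gaussian noise.

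These questions arise when a sensor is intermittent or quantized. Consider a Gaussian sensor with noise variance $Q/100$ that fails on a random half of the symbols. In the first limit above, it is worth 51 times as much at the receiver as at the transmitter.

Costa [2] treated exact transmitter knowledge, using the formula of Gel'fand and Pinsker [3]. The two-sided version of that formula is in [4]. Costa's result extends to non-Gaussian interference [5], [6] and to jointly Gaussian two-sided states [7]. Cohen and Zamir [8] showed that it can fail badly for non-Gaussian channel noise. Bergel, Yellin and Shamai [9] gave second-moment lower bounds for general noise and interference, and our achievability argument is an instance of theirs. Approximate capacities are known for interference multiplied by a fading that only the receiver knows [10]. Expansions of capacity under weak contaminating noise, without side information, appear in [11].

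The closest statistical work is by Liu and Ihler [12]. They expressed the loss from combining local maximum likelihood estimates through Efron's curvature [13], and our $d$ corresponds to their excess risk for linear averaging. We also use additive approximation by alternating conditional expectations [14], the operator description of the Gibbs sampler [15], and Le Cam's calculus of square-root densities [16].

The new ingredient is a converse. The outer bound in [1] reveals all observations to both terminals, so it cannot detect their location. We show that, in the two limits above, no code does better than cancelling the best estimate of $S$ that is a *sum* of a transmitter statistic and a receiver statistic.

All side information is non-causal, and logarithms are natural. Section II gives the model and the general bounds. Section III derives the two capacity results, and Section IV concludes.

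## II. SYSTEM MODEL, CAPACITY AND ACHIEVABILITY

### A. Channel Model

In (1), the transmitter observes $A$ and the receiver observes $B$. These take values in standard Borel spaces and are conditionally independent given $S$. The triples $(S,A,B)$ are i.i.d. over time and independent of the noise $Z_0$. The numbers $P,Q,N_0>0$ are fixed throughout.

We use the capacity formula of [3], [4] in its usual form for continuous alphabets with a power constraint (see [17, Ch. 7]):
$$C=\sup\,\{I(U;Y,B)-I(U;A)\}. \tag{4}$$
The supremum is over $U$ generated from $A$ with $I(U;A)<\infty$, and over inputs $X=x(U,A)$ with $\mathbb EX^2\le P$. Put
$$\Gamma(v)=\frac12\log\Bigl(1+\frac P{N_0+v}\Bigr),\qquad c_0=\frac1{N_0}-\frac1{P+N_0}=-2\Gamma'(0).$$
Define $\mu$ by $C=\Gamma(\mu Q)$, and let $\Pi=1/(\mu Q)$.

An observation $M$ with likelihood $p(m|s)$ is called *regular* if $s\mapsto\sqrt{p(\cdot|s)}$ is continuously differentiable in $L^2$ and its Fisher information $J_M(s)=4\|\partial_s\sqrt p\|_2^2$ is bounded. Its score $\ell(m,s)=2\partial_s\sqrt p/\sqrt p$ then has conditional mean $0$ and conditional variance $J_M(s)$. For bounded $g$,
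$$\frac{d}{ds}\mathbb E[g(M)|S=s]=\mathbb E[g(M)\ell(M,s)|S=s]. \tag{5}$$

### B. Channel Capacity

Let $\hat S=\mathbb E[S|A,B]$, $\tilde S=S-\hat S$ and $v=\mathbb E\tilde S^2$. We consider a sequence of channels indexed by $\varepsilon\to0$ and use the following conditions.

**(H1)** $\mathbb E\tilde S^8=O(\varepsilon^4)$, and $\mathbb E[\tilde S^2|A,B]/\varepsilon$ converges in probability to a constant.

**(H2)** $\hat S=t_1(A)+t_2(B)+\varepsilon\rho$, where $\rho^2$ is uniformly integrable.

**(H3)** There is a real variable $G$ such that $A,B,G$ are conditionally independent given $S$, and $S$ given $G$ is Gaussian with variance $q$. The observation $A$ is regular, and for some fixed $c>0$,
$$q\sup_sJ_A(s)=O(1),\qquad \mathbb E\exp\bigl(c\,(G-t_1(A))^2/\varepsilon\bigr)=O(1).$$

**(H4)** There is a function $\psi$ of $(A,B,G)$ such that $\psi^2$ is uniformly integrable, both $\mathbb E[\psi|A,G]$ and $\mathbb E[\psi|B,G]$ tend to $0$ in $L^2$, and $2\mathbb E[\rho\psi]-\mathbb E\psi^2\to\tau$.

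**Theorem 1.**

(a) *Under (H1), $\mu Q\ge v-o(\varepsilon^2)$.*

(b) *Under (H1)–(H4), $\mu Q\ge v+\tau\varepsilon^2-o(\varepsilon^2)$.*

(c) *For every channel of Section II-A and all square-integrable $t_1(A)$, $t_2(B)$,*
$$\mu Q\le\mathbb E\bigl(S-t_1(A)-t_2(B)\bigr)^2.$$

*Remark:* The function $\psi$ detects the part of $\hat S$ that is not a sum of two local statistics. The variable $G$ is used only in the analysis, and neither terminal sees it. If one terminal holds all the observations, then (a) and (c) give $\mu Q=v+o(\varepsilon^2)$ under (H1).

The outer bound requires two lemmas. Put
$$W=\tilde S+Z_0,\qquad N=N_0+v,\qquad \Sigma=P+N,$$
and let $\varphi_a$ be the $\mathcal N(0,a)$ density. The quantity
$$\eta=\tfrac12\log(2\pi eN)-h(W|A,B)$$
is the mean relative entropy from the law of $W$ given $(A,B)$ to $\mathcal N(0,N)$.

**Lemma 1.** *Under (H1), $\eta=o(\varepsilon^2)$.*

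*Proof:* For an input of finite variance observed in Gaussian noise at signal-to-noise ratio $r$, the first derivative of the mutual information in $r$ is half the mean posterior variance [18]. The second derivative is minus half the mean squared posterior variance [19]. Apply these identities to $\tilde S$, conditionally on $(A,B)$, for $0<r\le1/N_0$.

A posterior variance is at most the posterior second moment. Each of these observations is a degraded version of $W$. Integrating twice and using Jensen's inequality therefore gives
$$I(\tilde S;W|A,B)\ge\frac v{2N_0}-\frac1{4N_0^2}\,\mathbb E\bigl(\mathbb E[\tilde S^2|A,B,W]\bigr)^2. \tag{6}$$

We have $I(\tilde S;W|A,B)\le v/(2N_0)\to0$, and $\tilde S^2/\varepsilon$ is bounded in $L^4$. By Pinsker's inequality and truncation, $\mathbb E[\tilde S^2|A,B,W]/\varepsilon$ converges in probability to the constant in (H1). The moment bound makes this convergence hold in $L^2$, so the last expectation in (6) is $v^2+o(\varepsilon^2)$. The lemma follows from $0\le\eta=\frac12\log(1+v/N_0)-I(\tilde S;W|A,B)$. ∎

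**Lemma 2.** *Let $A$ be regular, let $A,B,G$ be conditionally independent given $S$, and let $S$ given $G$ be Gaussian with variance $q$. If $a=a(A,G)$ and $b=b(B,G)$ are square integrable with values in a separable Hilbert space, then*
$$\mathbb E\bigl|a-\mathbb E[a|G]\bigr|^2\le\bigl(1+q\sup_sJ_A(s)\bigr)\,\mathbb E|a+b|^2.$$

*Proof:* By taking coordinates, it suffices to treat real functions. For bounded $a$, (5) and the Cauchy–Schwarz inequality give
$$\bigl(\partial_s\mathbb E[a|S=s,G]\bigr)^2\le J_A(s)\operatorname{Var}(a|S=s,G).$$
The Gaussian Poincaré inequality and the law of total variance yield
$$\mathbb E\operatorname{Var}(a|G)\le\bigl(1+q\sup_sJ_A(s)\bigr)\,\mathbb E\operatorname{Var}(a|S,G). \tag{7}$$
Truncation extends (7) to $L^2$. Given $(S,G)$, the variables $a$ and $b$ are independent. Hence $\mathbb E\operatorname{Var}(a|S,G)\le\mathbb E(a+b)^2$. ∎

*Proof of Theorem 1(a) and (b):*

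*1) The loss as a divergence.* Choose $(U,x)$ in (4) with rate $R=C-o(\varepsilon^2)$. Let $\nu$ be the law of $U$. Let $p(u|A)$ and $\pi(u|y,B)$ be the conditional densities of $U$ with respect to $\nu$. Given $(A,B)$, define two probability densities in $(u,y)$:
$$f=p(u|A)\,f_{W|A,B}\bigl(y-x(u,A)-\hat S\bigr),\qquad r_1=\pi(u|y,B)\,\varphi_\Sigma(y-\hat S).$$
The first is the true density of $(U,Y)$. Put $D=\mathbb E\int f\log(f/r_1)\,d\nu\,dy$.

We have $R=\mathbb E\log[\pi(U|Y,B)/p(U|A)]$. Also $\mathbb E[XW]=0$, so $\mathbb E(X+W)^2\le\Sigma$. Therefore
$$R=-D-h(W|A,B)-\mathbb E\log\varphi_\Sigma(X+W)\le\Gamma(v)+\eta-D. \tag{8}$$
Lemma 1 and $D\ge0$ prove (a). For (b), it remains to show that
$$\liminf D/\varepsilon^2\ge c_0\tau/2. \tag{9}$$
Passing to a subsequence, we may assume $D=O(\varepsilon^2)$.

*2) Linearization.* Replace $Y$ by $Y-t_2(B)$, which changes neither $R$ nor $D$. Write
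$$z=y-t_1(A),\qquad w=z-x(u,A),$$
$$f_0=p(u|A)\varphi_N(w),\qquad r_0=\pi(u|y,B)\varphi_\Sigma(z).$$
For a random function $\Theta$ of $(u,y)$, let $|\Theta|$ be its norm in $L^2(d\nu\,dy)$. Let $\|\Theta\|^2=\mathbb E|\Theta|^2$, with inner product $\langle\cdot,\cdot\rangle$. Define
$$\Delta=\frac2\varepsilon\bigl(\sqrt f-\sqrt{r_1}\bigr),\qquad \Psi=\frac wN\sqrt{f_0}-\frac z\Sigma\sqrt{r_0}.$$
Then $|\Psi|\le N^{-1/2}+\Sigma^{-1/2}$.

The squared $L^2$ distance between square-root densities is at most the relative entropy. Thus $\|\Delta\|=O(1)$. For the same reason, Lemma 1 shows that replacing $f_{W|A,B}$ by $\varphi_N$ changes $\sqrt f$ by $o(\varepsilon)$ in norm.

The first-order expansion of $\sqrt{\varphi_a(\cdot-\delta)}$ in $\delta$ has squared $L^2$ error $O(\min(\delta^2,\delta^4))$. Take $\delta=\varepsilon\rho$ and use the uniform integrability of $\rho^2$. With $\rho'=\rho\,1\{|\rho|\le1/\varepsilon\}$, this gives
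$$\Delta=\frac2\varepsilon\bigl(\sqrt{f_0}-\sqrt{r_0}\bigr)+\rho'\Psi+o(1) \tag{10}$$
in the norm $\|\cdot\|$. In particular, $\|\sqrt{f_0}-\sqrt{r_0}\|=O(\varepsilon)$. Every term of (10), including the remainder, satisfies $|\cdot|=O(1/\varepsilon)$ uniformly.

Call a sequence of sets $\mathcal E$ in the variables $(A,B,G,u,y)$ *negligible* if $\|1_{\mathcal E}\sqrt{r_0}\|\to0$. Then also $\|1_{\mathcal E}\sqrt{f_0}\|\to0$. The variable $w$ is Gaussian under $f_0$, and $z$ is Gaussian under $r_0$. By Cauchy–Schwarz, $|1_{\mathcal E}\Psi|\to0$ in probability. Uniform integrability now gives, for negligible $\mathcal E$,
$$\|\rho1_{\mathcal E}\Psi\|\to0,\qquad\|\psi1_{\mathcal E}\Psi\|\to0. \tag{11}$$

*3) Separating the terminals.* The density $f_0$ depends only on $A$, whereas $r_0$ depends on both observations. To remove its dependence on $A$, put
$$\beta(y)=\left[\frac{\varphi_{(1-\sqrt\varepsilon)\Sigma}(y-G)}{\varphi_\Sigma(y-t_1(A))}\right]^{1/2}.$$
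Then $\beta\sqrt{f_0}$ depends only on $(A,G)$, and $\beta\sqrt{r_0}$ only on $(B,G)$. Completing the square gives
$$\sup_y\beta^2=(1-\sqrt\varepsilon)^{-1/2}\exp\frac{(G-t_1)^2}{2\sqrt\varepsilon\,\Sigma}.$$
This is $1+o(1)$ when $|G-t_1|\le\varepsilon^{1/3}$. By (H3), its expectation over the complementary event is $O(\exp(-c\varepsilon^{-1/3}/2))$. Consequently,
$$\|\beta\Theta\|\le(1+o(1))\|\Theta\|+o(1)\quad\text{whenever }|\Theta|=O(1/\varepsilon)\text{ uniformly}. \tag{12}$$

Since $G-t_1\to0$, the two Gaussian densities defining $\beta$ approach each other in Hellinger distance. Thus $\|(\beta-1)\sqrt{r_0}\|\to0$. The set where $\beta\notin[1-\delta_\varepsilon,1+\delta_\varepsilon]$ is therefore negligible for some $\delta_\varepsilon\to0$. Applying (11) and (12) on that set shows that $\|(\beta-1)\rho'\Psi\|\to0$. Multiplying (10) by $\beta$ now gives
$$\beta\Delta=a(A,G)+b(B,G)+\rho\Psi+o(1), \tag{13}$$
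where $a=2\beta\sqrt{f_0}/\varepsilon$ and $b=-2\beta\sqrt{r_0}/\varepsilon$.

*4) The direction $\Psi$.* Let $\bar\Psi=\mathbb E[\Psi|G]$. We claim that
$$\|\Psi-\bar\Psi\|\to0,\qquad|\Psi|^2\to c_0\ \text{ in probability}. \tag{14}$$
Put $F=\sqrt{f_0}$ and $\bar F=\mathbb E[F|G]$. Since $\|F-\beta\sqrt{r_0}\|\to0$, Lemma 2 gives $\|F-\bar F\|\to0$. The norm $|\partial_y^2F|$ depends only on $N$. Integration by parts therefore gives
$$\|\partial_y(F-\bar F)\|^2\le\|F-\bar F\|\,\|\partial_y^2(F-\bar F)\|\to0.$$
Hence the first term of $\Psi$, which equals $-2\partial_yF$, is within $o(1)$ of a function of $G$.

For the second term, let $[\cdot]_K$ denote clipping to $[-K,K]$. Then $|(z-[z]_K)\sqrt{r_0}|\le\delta_K$, where $\delta_K\to0$ as $K\to\infty$, uniformly in $\varepsilon$. For fixed $K$,
$$\bigl\|[z]_K\sqrt{r_0}-[y-G]_K\bar F\bigr\|\to0.$$
Conditional expectation is the best approximation by functions of $G$, so the first claim in (14) follows.

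For the second claim, expand
$$|\Psi|^2=\frac1N+\frac1\Sigma-\frac2\Sigma\int(-2\partial_yF)\,z\sqrt{r_0}\,d\nu\,dy.$$
Up to $O(\delta_K)$ and a term tending to zero in probability, the integral equals
$$-\int[z]_K\,\partial_yf_0\,d\nu\,dy=\int_{-K<z<K}f_0\,d\nu\,dy.$$
We may replace $f_0$ by $r_0$ in the last expression. It then tends to $1$ as $K\to\infty$. Since $1/N-1/\Sigma\to c_0$, this proves (14).

*5) Projection.* By (12) and (13), $\|a+b\|=O(1)$. Subtract $\mathbb E[a|G]$ from $a$ and add it to $b$. Lemma 2 then gives $\|a\|=O(1)$ and $\|b\|=O(1)$.

Take $\Phi=\psi\bar\Psi$. By (H4),
$$\langle a,\Phi\rangle=\bigl\langle a,\mathbb E[\psi|A,G]\bar\Psi\bigr\rangle\to0,$$
and likewise $\langle b,\Phi\rangle\to0$. From (13), (14) and uniform integrability,
$$\langle\beta\Delta,\Phi\rangle=c_0\mathbb E[\rho\psi]+o(1),\qquad\|\Phi\|^2=c_0\mathbb E\psi^2+o(1).$$

Fix a small $\delta>0$, and let $\mathcal E$ be the set where $f\notin[(1-\delta)r_1,(1+\delta)r_1]$. It is negligible, because $\|\sqrt f-\sqrt{r_1}\|$ and $\|\sqrt{r_1}-\sqrt{r_0}\|$ tend to zero. Thus $\|1_{\mathcal E}\Phi\|\to0$ by (11) and (14). It follows that
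$$\|\beta\Delta1_{\mathcal E^c}\|^2\ge2\langle\beta\Delta1_{\mathcal E^c},\Phi\rangle-\|\Phi\|^2=c_0\tau+o(1).$$
By (12), $\|\Delta1_{\mathcal E^c}\|^2\ge c_0\tau-o(1)$.

Finally, $D$ is the expected integral of $f\log(f/r_1)-f+r_1$. This integrand is nonnegative everywhere and is at least $(2-O(\delta))(\sqrt f-\sqrt{r_1})^2$ on $\mathcal E^c$. Hence
$$D\ge\bigl(\tfrac12-O(\delta)\bigr)\varepsilon^2\|\Delta1_{\mathcal E^c}\|^2.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ proves (9). By (8), $C\le\Gamma(v+\tau\varepsilon^2)+o(\varepsilon^2)$, which is (b). ∎

### C. Achievability of Capacity

The receiver subtracts $t_2(B)$, and the transmitter uses dirty paper coding against $t_1(A)$, as in [2], [9].

*Proof of Theorem 1(c):* Put $Z'=S-t_1(A)-t_2(B)+Z_0$, $N'=\mathbb EZ'^2$ and $\alpha=P/(P+N')$. Take $X\sim\mathcal N(0,P)$ independent of everything else, and let $U=X+\alpha t_1(A)$. Then
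$$U-\alpha\bigl(Y-t_2(B)\bigr)=(1-\alpha)X-\alpha Z'$$
has second moment $PN'/(P+N')$. The rate in (4) therefore satisfies
$$h(U|A)-h(U|Y,B)\ge\frac12\log\frac{P}{PN'/(P+N')}=\frac12\log\Bigl(1+\frac P{N'}\Bigr).$$
Since $N'=N_0+\mathbb E(S-t_1-t_2)^2$, this proves (c). ∎

## III. SPECIALIZATION TO SINGLE AND MULTIPLE OBSERVATIONS

We now exhibit two settings in which the bounds of Theorem 1 meet.

### A. Single Extra Observation

**Theorem 2.** *Let the receiver observe $T=S+Z_2$, with independent noise $Z_2\sim\mathcal N(0,N_2)$. Let $M$ be a fixed regular observation, conditionally independent of $T$ given $S$. Put $\bar J=\mathbb EJ_M(S)$ and define $\Lambda$ by (3). As $N_2\to0$,*
$$\Pi=\frac1Q+\frac1{N_2}+\begin{cases}\bar J+o(1),&M\text{ at the receiver},\\[2pt] \Lambda+o(1),&M\text{ at the transmitter}.\end{cases}$$
*Moreover, $0\le\Lambda\le\bar J$. Equality $\Lambda=\bar J$ holds if and only if $p(m|s)=p(m|0)e^{sg(m)-K(s)}$ for some functions $g$ and $K$.*

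*Proof:*

*1) The additive part of the score.* On mean-zero functions in $L^2(S)$, let
$$\mathcal Kb=\mathbb E\bigl[\mathbb E[b(S)|M]\,\big|\,S\bigr].$$
This is the transition operator of $(S_j)$. By (7) with constant $G$, the map $g(M)\mapsto\mathbb E[g(M)|S]$ has norm less than one on mean-zero functions. The operator $\mathcal K$ is this map composed with its adjoint. It is therefore positive semidefinite with norm less than one, so (3) converges and $\Lambda\ge0$.

Let $b$ solve $(b-\mathcal Kb)(s)=s/Q$. Define
$$g(M)=\mathbb E[b(S)|M],\qquad\psi_*=\ell(M,S)-g(M)+\mathcal Kb(S).$$
Clearly $\mathbb E[\psi_*|S]=0$. Gaussian integration by parts and (5) give $\mathbb E[\ell|M]=\mathbb E[S|M]/Q$, so $\mathbb E[\psi_*|M]=0$ as well. Thus $\psi_*$ is the error in the best approximation of $\ell$ by a function of $M$ plus a function of $S$. Its second moment is
$$\mathbb E\psi_*^2=\mathbb E[\ell\psi_*]=\bar J-\frac1Q\mathbb E[S\,\mathcal Kb(S)]=\bar J-\Lambda. \tag{15}$$

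If $\Lambda=\bar J$, then $\partial_s\sqrt p=\frac12\bigl(g(m)-\mathcal Kb(s)\bigr)\sqrt p$ almost everywhere. Regularity provides a version of $\sqrt{p(m|s)}$ that is locally absolutely continuous in $s$ for almost every $m$. Solving this linear equation gives the stated exponential family. Conversely, such a family has score $g(m)-K'(s)$. Both terms are square integrable because $K''=J_M$ is bounded, so $\psi_*=0$.

*2) The pooled estimate.* Put $\varepsilon=(1/Q+1/N_2)^{-1}$, and replace $T$ by the equivalent observation $B=\mathbb E[S|T]$. Then $S=B+\sqrt\varepsilon Z$, with $Z$ standard Gaussian and independent of $B$. Integration by parts in $Z$, against bounded functions of $(M,B)$, gives
$$\hat S=B+\varepsilon\rho,\qquad\rho=\mathbb E[\ell|M,B],\qquad\mathbb E[Z^2|M,B]=1+\sqrt\varepsilon\,\mathbb E[Z\ell|M,B].$$
Hence $\mathbb E[\tilde S^2|M,B]/\varepsilon\to1$ in $L^1$. Also $\|\tilde S\|_8\le2\sqrt\varepsilon\|Z\|_8$, so (H1) holds.

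Realize $B$ and $S$ as the values of one Brownian motion at times $Q-\varepsilon$ and $Q$. By the Markov property and martingale convergence, the conditional expectation given $(M,B)$ of any function in $L^2(M,S)$ tends to that function in $L^2$. The same holds for functions of $S$ conditioned on $B$. In particular, $\rho\to\ell$ in $L^2$, and
$$v=\varepsilon-\varepsilon^2\mathbb E\rho^2=\varepsilon-\varepsilon^2\bar J+o(\varepsilon^2).$$
When $M$ is at the receiver, Theorem 1(a) and (c) give $\mu Q=v+o(\varepsilon^2)$. Taking reciprocals proves the first formula.

*3) The extra observation at the transmitter.* Take $A=M$, $t_1=0$, $t_2=B$, $G=0$ and $\psi=\mathbb E[\psi_*|M,B]$. Conditions (H2) and (H3) hold. We have $\mathbb E[\psi|M]=\mathbb E[\psi|B]=0$, and $\psi\to\psi_*$ in $L^2$. By (15), (H4) holds with $\tau=\bar J-\Lambda$. Theorem 1(b) gives
$$\mu Q\ge\varepsilon-\varepsilon^2\Lambda-o(\varepsilon^2).$$

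For achievability, use $t_1=\varepsilon g(M)$ and $t_2=B-\varepsilon\mathbb E[\mathcal Kb(S)|B]$ in Theorem 1(c). Their mean squared error is
$$v+\varepsilon^2\mathbb E\psi_*^2+o(\varepsilon^2)=\varepsilon-\varepsilon^2\Lambda+o(\varepsilon^2).$$
The bounds agree, and $\Pi=1/\varepsilon+\Lambda+o(1)$. ∎

*Remarks:*

1) Moving $M$ from the receiver to the transmitter lowers capacity by $\frac12c_0(\bar J-\Lambda)N_2^2+o(N_2^2)$.

2) Let $M=S+Z_1$ with probability $p$, where $Z_1\sim\mathcal N(0,N_1)$, and let $M$ be erased otherwise, independently of everything else. The function $s$ is an eigenfunction of $\mathcal K$ with eigenvalue $pQ/(Q+N_1)$. Hence
$$\bar J=\frac p{N_1},\qquad\Lambda=\frac p{N_1+(1-p)Q}.$$
At $p=1$ both agree with (2). For every $0<p<1$, the ratio $\Lambda/\bar J$ tends to zero as $Q/N_1\to\infty$.

3) A one-bit observation $\operatorname{sign}(S+Z_1)$ has $\Lambda=\bar J$ when $Z_1$ is logistic, because its log-odds are affine in $s$. It has $\Lambda<\bar J$ when $Z_1$ is Gaussian.

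### B. Multiple Independent Observations

Let $M_l=S+Z_l$ for $1\le l\le k$. The noises are i.i.d. with density $e^{-V}$ and independent of $S$. We assume that
$$V\in C^4,\qquad\inf V''>0,\qquad V'',\ V''',\ V''''\text{ are bounded}. \tag{16}$$
Define
$$J=\mathbb EV''(Z_1),\qquad\kappa=\mathbb EV'''(Z_1),\qquad\gamma^2=\frac{\operatorname{Var}V''(Z_1)-\kappa^2/J}{J^2}.$$
Integration by parts gives $\mathbb EV'=0$, $\mathbb EV'^2=J$ and $\mathbb E[V'V'']=\kappa$. Thus $J$ is the Fisher information of one observation, and $\gamma$ is Efron's curvature [13]. Let $v_k$ be the minimum mean squared error in estimating $S$ from all $k$ observations.

**Theorem 3.** *Assume (16) and let $k\to\infty$. Then $kJv_k\to1$. If either terminal holds all the observations, then $\Pi=1/v_k+o(1)$. If the transmitter holds $k_1$ of them and the receiver holds the other $k_2$, with $k_1/k$ converging to a limit in $(0,1)$, then*
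$$\Pi=\frac1{v_k}-dJ+o(1),\qquad d=\gamma^2+\frac{\kappa^2}{2J^3}.$$
*The constant $d$ is positive unless the noise is Gaussian.*

*Proof:* Take $\varepsilon=1/k$ and $\theta_i=k_i/k$. Write $O_*(a_k)$ for a variable whose $L^p$ norm is $O(a_k)$ for every finite $p$.

*1) The local estimates.* Let $L_i(s)=\sum V(M_l-s)$, where sums run over the observations at terminal $i$. Its minimizer $\hat S_i$ is the local maximum likelihood estimate. Strong convexity gives
$$|\hat S_i-S|\le\frac{\bigl|\sum V'(Z_l)\bigr|}{k_i\inf V''}.$$
The noise has Gaussian tails and $V'$ is Lipschitz. Therefore $n_i=\sqrt{kJ}(\hat S_i-S)$ is sub-Gaussian, uniformly in $k$.

Put $\xi_i=(L_i''(\hat S_i)-k_iJ)/(J\sqrt{k_i})$. The pair $(n_i,\xi_i)$ depends only on the noises at terminal $i$. Taylor expansion about $S$ gives
$$n_i=\frac{\sqrt{k/J}}{k_i}\sum V'(Z_l)+O_*(k^{-1/2}),$$
$$\xi_i=\frac1{J\sqrt{k_i}}\sum\Bigl(V''(Z_l)-J-\frac\kappa JV'(Z_l)\Bigr)+O_*(k^{-1/2}).$$
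The two summands are uncorrelated. By the central limit theorem,
$$\zeta=\sqrt{\theta_1\theta_2}\,(n_1-n_2),\qquad\xi=\sqrt{\theta_2}\,\xi_1-\sqrt{\theta_1}\,\xi_2$$
converge, with all moments, to independent $\mathcal N(0,1)$ and $\mathcal N(0,\gamma^2)$ variables. We also have
$$L_i'(S)=k_iJ(S-\hat S_i)+O_*(1). \tag{17}$$

*2) The pooled estimate.* The posterior density of $S$ is proportional to $e^{-L}$, where $L=L_1+L_2+s^2/(2Q)$. Let $\bar S=\theta_1\hat S_1+\theta_2\hat S_2$. Integration by parts gives
$$\mathbb E[L'(S)|A,B]=0,\qquad\mathbb E[(S-\bar S)L'(S)|A,B]=1.$$
By (17), $L'(S)=kJ(S-\bar S)+O_*(1)$. Hence
$$\hat S-\bar S=O_*(k^{-1}),\qquad\mathbb E[(S-\bar S)^2|A,B]=\frac1{kJ}+O_*(k^{-3/2}). \tag{18}$$
This proves (H1) and $kJv_k\to1$. The statement about a single terminal follows from Theorem 1(a) and (c).

For the next order, expand each $L_i'$ about $\hat S_i$. Using $L_i'''(\hat S_i)=-k_i\kappa+O_*(\sqrt k)$, we obtain
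$$L'(\bar S)=\frac{\bar S}Q-\sqrt J\,\zeta\xi-\frac{\kappa\zeta^2}{2J}+O_*(k^{-1/2}).$$
Now expand $L'(S)$ about $\bar S$ and take the conditional expectation given $(A,B)$. With (18), this gives
$$0=L'(\bar S)+kJ(\hat S-\bar S)-\frac\kappa{2J}+O_*(k^{-1/2}).$$
Put $\omega=1-1/(kQJ)$. The last two equations establish (H2) with
$$t_1=\omega\theta_1\hat S_1,\qquad t_2=\omega\theta_2\hat S_2+\frac\kappa{kJ^2},$$
$$\rho=\frac{\zeta\xi}{\sqrt J}+\frac{\kappa(\zeta^2-1)}{2J^2}+O_*(k^{-1/2}). \tag{19}$$
In particular, $\mathbb E\rho^2\to\gamma^2/J+\kappa^2/(2J^4)=d/J$.

*3) The outer bound.* Fix a small $\lambda>0$. Take an independent $n_0\sim\mathcal N(0,1/\lambda)$, and put
$$G_0=S-\frac{n_0}{\sqrt{kJ}},\qquad G=\omega\theta_1G_0,\qquad x_i=\sqrt{kJ}(\hat S_i-G_0)=n_0+n_i.$$
Here $q\le1/(\lambda kJ)$, $J_A=k_1J$ and $G-t_1=-\omega\theta_1x_1/\sqrt{kJ}$. Thus (H3) holds.

Let $c_i=\theta_i/(\theta_i+\lambda)$. The negative log-posterior given $(A,G)$ is, up to a constant,
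$$L_1(s)+\frac{s^2}{2Q}+\frac{\lambda kJ}2(s-G_0)^2.$$
Apply the argument for (18) to this posterior, with $G_0+c_1(\hat S_1-G_0)$ in place of $\bar S$. Up to $O_*(k^{-1/2})$, it gives
$$\mathbb E[n_0|A,G]=c_1x_1,\qquad\mathbb E[n_0^2|A,G]=c_1^2x_1^2+\frac1{\theta_1+\lambda}.$$
The pair $(n_2,\xi_2)$ is independent of $(S,A,G)$, and $\mathbb En_2$, $\mathbb E\xi_2$ and $\mathbb E[n_2\xi_2]$ tend to zero. Hence, up to errors that vanish in every $L^p$,
$$\mathbb E[x_2|A,G]=c_1x_1,\qquad\mathbb E[x_2^2|A,G]=c_1^2x_1^2+\text{const},\qquad\mathbb E[\xi_2x_j|A,G]=0 \tag{20}$$
for $j=1,2$. The symmetric statements hold given $(B,G)$.

Put $a_i=2c_i/(1+c_1c_2)$, and define
$$\psi_1=\sqrt{\theta_2}\,\xi_1(c_1x_1-x_2)-\sqrt{\theta_1}\,\xi_2(x_1-c_2x_2),$$
$$\psi_2=a_1x_1^2-2x_1x_2+a_2x_2^2,$$
$$\psi=\sqrt{\frac{\theta_1\theta_2}J}\;\psi_1+\frac{\kappa\theta_1\theta_2}{2J^2}\,(\psi_2-\mathbb E\psi_2).$$
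We have $a_1-2c_1+a_2c_1^2=0$ and $a_2-2c_2+a_1c_2^2=0$. Together with (20), these identities show that $\mathbb E[\psi|A,G]$ and $\mathbb E[\psi|B,G]$ tend to zero in $L^2$. All moments of $\psi$ are bounded in $k$, so (H4) holds with
$$\tau=\lim\bigl[\mathbb E\rho^2-\mathbb E(\rho-\psi)^2\bigr].$$

It remains to compare $\psi$ with $\rho$. Note that $\zeta=\sqrt{\theta_1\theta_2}\,(x_1-x_2)$, and that
$$\psi_1-\xi(x_1-x_2)=\sqrt{\theta_2}(c_1-1)\xi_1x_1+\sqrt{\theta_1}(c_2-1)\xi_2x_2,$$
$$\psi_2-(x_1-x_2)^2=(a_1-1)(x_1^2-x_2^2)+(a_1+a_2-2)x_2^2.$$
Both $c_i-1$ and $a_i-1$ are $O(\lambda)$, while
$$a_1+a_2-2=-\frac{2(1-c_1)(1-c_2)}{1+c_1c_2}=O(\lambda^2).$$
In every $L^p$, $x_i=O(\lambda^{-1/2})$ and $x_1-x_2=O(1)$. Both differences above therefore have $L^2$ norm $O(\sqrt\lambda)$. By (19), $\tau=d/J-O(\lambda)$. Apply Theorem 1(b) for each fixed $\lambda$, and then let $\lambda\to0$:
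$$\mu Q\ge v_k+\frac d{Jk^2}-o(k^{-2}).$$

*4) Achievability.* Theorem 1(c), with the $t_1,t_2$ of step 2, gives the matching bound
$$\mu Q\le v_k+\frac{\mathbb E\rho^2}{k^2}=v_k+\frac d{Jk^2}+o(k^{-2}).$$
Taking reciprocals and using $kJv_k\to1$ proves the formula for $\Pi$.

Finally, $d=0$ forces $\gamma=\kappa=0$, and hence $\operatorname{Var}V''(Z_1)=0$. The density is positive everywhere, so $V''$ is constant and the noise is Gaussian. ∎

*Remark:* Since $1/v_k\sim kJ$, splitting costs the precision of $d$ observations. This number does not depend on $P$, $Q$, $N_0$ or the proportion of the split. The corresponding capacity loss is $c_0d/(2Jk^2)+o(k^{-2})$. In distributed estimation, a nonlinear combination of the local estimates removes everything except the curvature term [12]. Theorem 3 shows that no channel code recovers this gain when the estimates are held at opposite terminals.

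## IV. CONCLUSION

We determined how the location of a non-Gaussian observation affects capacity in two high-precision limits. In both, observations held together can be combined optimally, whereas observations held at opposite terminals are worth only their best additive combination. This gives the Gibbs sampler formula (3) for one extra regular observation, and a fixed loss of $d$ observations for a proportional split under (16).

The capacity at fixed precision is not determined here. Neither is the mirror image of Theorem 2, with the precise observation at the transmitter and the extra one at the receiver. In that case Theorem 1(a) and (c) place the value of the extra observation between $\Lambda$ and $\bar J$.

## REFERENCES

[1] Y. Peng and D. Rajan, "On the capacity equivalence with side information at transmitter and receiver," arXiv:0806.2643, 2008.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

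[3] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[4] T. M. Cover and M. Chiang, "Duality between channel capacity and rate distortion with two-sided state information," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[5] A. S. Cohen and A. Lapidoth, "The Gaussian watermarking game," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[6] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[7] N. S. Anzabi-Nezhad, G. A. Hodtani and M. Molavi Kakhki, "A new and more general capacity theorem for the Gaussian channel with two-sided input-noise dependent state information," arXiv:1507.04924.

[8] A. S. Cohen and R. Zamir, "Entropy amplification property and the loss for writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 54, no. 4, 2008.

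[9] I. Bergel, D. Yellin and S. Shamai, "A lower bound on the data rate of dirty paper coding in general noise and interference," *IEEE Wireless Commun. Lett.*, 2014; arXiv:1507.03804.

[10] S. Rini and S. Shamai, "On capacity of the writing onto fast fading dirt channel," arXiv:1606.06039.

[11] M. S. Pinsker, V. V. Prelov and S. Verdú, "Sensitivity of channel capacity," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

[12] Q. Liu and A. Ihler, "Distributed estimation, information loss and exponential families," in *Advances in Neural Information Processing Systems*, 2014; arXiv:1410.2653.

[13] B. Efron, "Defining the curvature of a statistical problem (with applications to second order efficiency)," *Ann. Statist.*, vol. 3, no. 6, 1975.

[14] L. Breiman and J. H. Friedman, "Estimating optimal transformations for multiple regression and correlation," *J. Amer. Statist. Assoc.*, vol. 80, 1985.

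[15] J. S. Liu, W. H. Wong and A. Kong, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika*, vol. 81, no. 1, 1994.

[16] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[18] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[19] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.
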